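\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathfrak{B}}

\begin{document}

\title{\bf The adaptive-to-model integrated conditional moment test in diverging dimension: a short proof of the null limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tan and Zhu found the limiting null distribution of an adaptive-to-model integrated conditional moment test for multiple-index models with $p$ covariates and $n$ observations, assuming $(p\log n)^3/n\to0$. We give a short proof of their theorem, including the results on least squares and dimension reduction on which it rests. First, one Gaussian comparison inequality linearizes both the normal equations and the residual process. Second, a crude bound on the estimated directions turns out to suffice. Third, the limit is taken in a weighted $L^2$ space, where convergence of second moments replaces the tightness argument. The proof needs only $p^3/n\to0$ and uses no sub-Gaussian condition.
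\end{abstract}

\section{Introduction}

The integrated conditional moment (ICM) test of Bierens (1982) checks a regression model through the Fourier transform of its residuals. It degenerates when the dimension $p$ of the covariate $X$ grows with the sample size $n$. Tan and Zhu (2019b), henceforth TZ, overcame this for the null hypothesis
\begin{equation}\label{model}
H_0:\quad Y=g(\beta_0^\top X,\vartheta_0)+\varepsilon,\qquad E(\varepsilon|X)=0,
\end{equation}
where $\beta_0\in\R^{p\times d}$, $\vartheta_0\in\R^l$, and $d$, $l$ and the smooth function $g$ are fixed. Their statistic $AICM_n$ replaces $X$ by a few estimated projections. Their main theorem, Theorem 4.1 of TZ, states that under $H_0$ it converges in distribution to the squared weighted $L^2$ norm of a Gaussian process if $(p\log n)^3/n\to0$.

For fixed $p$, the theory of the ICM test is due to Bierens (1982) and Bierens and Ploberger (1997), and model adaptation to Guo, Wang and Zhu (2016). For diverging $p$, Tan and Zhu (2019a) treated single-index models when $p^5/n\to0$. The revision of TZ, published as Tan and Zhu (2022), works with different derivative conditions and $(p^3\log n)/n\to0$. The same rate appears in the least squares expansion of Tan, Guo and Zhu (2022) and in the related test of Hu, Li and Xia (2026). Kuchibhotla (2018) reduces such expansions to a uniform bound on the sample Hessian, which must then be verified.

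The proof in TZ is the closest earlier work. It linearizes the estimator by means of nets, covering numbers and exponential inequalities. It then expands the residual process to third order and bounds more than a dozen terms. Finally it proves weak convergence on compact sets and extends this to the whole space. The dimension reduction step is referred to another paper. Our comparisons are with this proof; we have not seen the supplement containing the proofs of the revision.

The purpose of this paper is to prove the theorem by a shorter route. For fixed $x$, the model depends on the parameter through only $d+l$ linear forms. Hence the entrywise derivative bounds assumed in TZ are automatically bounds in terms of a matrix with $d+l$ rows (Lemma~\ref{index}). Gaussian comparison turns such bounds into maximal inequalities with no entropy calculation (Lemma~\ref{max}). The expansion of the estimator then takes a few lines, and the residual process has just four remainder terms.

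The tools are not new. Lemma~\ref{max} is a second-moment form of the contraction argument of Bartlett and Mendelson (2002); see also Maurer (2016). Locating a root by a sign condition on a sphere is the method of Portnoy (1984), also used in TZ. Our square-root estimate for the nonlinearity of $g$ is in the spirit of Glaeser (1963). The last step is the usual proof of a Hilbert space central limit theorem, as in Kundu, Majumdar and Mukherjee (2000).

Section 2 treats the estimator and Section 3 the statistic and its estimated directions. Section 4 states the main theorem, and Section 5 comments on its scope. All proofs are in the Appendix.

\section{Parametric estimation}

Let $(X_j,Y_j)$, $1\le j\le n$, be independent copies of $(X,Y)$, whose law may depend on $n$. Write $P$ for expectation over $(X,Y)$, $P_n$ for the sample mean, and $G_n=\sqrt n(P_n-P)$. Estimators are substituted after $P$ is applied. The norm $\|\cdot\|$ is the Euclidean or Frobenius norm, and $C$ denotes constants free of $n$.

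Put $\theta=(\mathrm{vec}(\beta)^\top,\vartheta^\top)^\top\in\R^m$, where $m=pd+l$, and $g(\theta,x)=g(\beta^\top x,\vartheta)$. With $g'$ the gradient in $\theta$, let
\[
\psi(\theta)=[Y-g(\theta,X)]\,g'(\theta,X).
\]
Let $U$ be a closed ball around a point $\theta_0$, with radius $r_n$ satisfying $r_n\sqrt{n/m}\to\infty$. The following conditions are those of TZ. As in their proofs, all bounds are uniform in $n$.

(A1) For all $i,j$, $P\psi_j(\theta_0)^2\le C$ and $|\partial\psi_j/\partial\theta_i|\le F$ on $U$, where $F=F(X,Y)$ satisfies $PF^2\le C$.

(A2) Each $P\psi_j(\theta)$ is twice differentiable on $U$, with Hessian of operator norm at most $C$. The eigenvalues of the symmetric matrix $\Sigma=-\partial P\psi(\theta_0)/\partial\theta^\top$ lie in a fixed interval $[\underline\lambda,\overline\lambda]\subset(0,\infty)$.

(A3) The point $\theta_0$ minimizes $P[Y-g(\theta,X)]^2$, so that $P\psi(\theta_0)=0$. Under $H_0$ it is the true parameter.

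(A4) For all $i,j,k$, $|\partial^2\psi_j/\partial\theta_i\partial\theta_k|\le F$ on $U$.

Condition (A4) of TZ also requires $v^\top\dot\psi(\theta_0)v$ to be sub-Gaussian for all unit vectors $v$, where $\dot\psi=\partial\psi/\partial\theta^\top$. We drop this clause, as does their revision. Doing so matters. TZ deduce from the clause that $E\|\dot\psi(\theta_0)\|_{\rm op}^2\le Cm$. But under $H_0$, conditioning on $X$ gives $E\|\dot\psi(\theta_0)\|_{\rm op}\ge\mathrm{tr}\,\Sigma\ge\underline\lambda m$. So with a variance proxy free of $n$, the clause forces $p$ to be bounded.

When $p^2/n\to0$ we may, and do, shrink $U$ so that $r_n\le n^{-1/4}$. Throughout, $\hat\theta$ is \emph{any} statistic that, with probability tending to one, lies in $U$ and solves $P_n\psi(\hat\theta)=0$. Put
\[
\hat\delta=\hat\theta-\theta_0,\qquad \xi=\Sigma^{-1}P_n\psi(\theta_0).
\]

\begin{theorem}\label{lse}
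Suppose that (A1)--(A3) hold and $p^2/n\to0$. Then a minimizer of $P_n[Y-g(\theta,X)]^2$ over $U$ is such a $\hat\theta$, and every such $\hat\theta$ satisfies
\begin{equation}\label{rep}
\|\hat\delta\|=O_p(\sqrt{p/n}),\qquad \sqrt n\,\|\hat\delta-\xi\|=O_p(\sqrt{p^3/n}).
\end{equation}
\end{theorem}

The uniform linear representation in Theorem 2.2 of TZ follows when $p^3/n\to0$. A remark after the proof extends it to models without index structure.

TZ write $\hat\theta$ as a global minimizer, but their proofs concern a root of the normal equations within $O_p(\sqrt{p/n})$ of $\theta_0$. Our definition includes every such root, and includes the global minimizer whenever it lies in $U$ with probability tending to one. Some localization is unavoidable. For example, take $p=1$, $g(u)=\sin u$, $\beta_0=1$ and a bounded independent error. Let $X=\pm1$ with probability $1-n^{-2}$, and let $X$ be uniform on $[-1,1]$ otherwise. Then (A1)--(A4) hold and the population minimizer is unique, yet the sum of squares is $2\pi$-periodic with probability tending to one.

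\section{The adaptive-to-model ICM test}

\subsection{The statistic and its weight function}

Let $\hat B\in\R^{p\times\hat q}$ estimate an orthonormal basis of the central mean subspace, and put $\hat\BB=(\hat\beta,\hat B)$. For a positive even weight function $\varphi$, the statistic of TZ is
\[
AICM_n=\int_{\R^{d+\hat q}}\Big|\sqrt n\,P_n\big\{[Y-g(\hat\theta,X)]\exp(\mathrm{i}t^\top\hat\BB^\top X)\big\}\Big|^2\varphi(t)\,dt .
\]
Set $w(u)=\cos u+\sin u$, so that $|w|\le\sqrt2$ and $|w'|\le\sqrt2$. The product of a cosine sum and a sine sum is odd in $t$. Therefore, as TZ note,
\begin{equation}\label{stat}
AICM_n=\int\hat V_n(t)^2\varphi(t)\,dt,\qquad
\hat V_n(t)=\sqrt n\,P_n\big\{[Y-g(\hat\theta,X)]\,w(t^\top\hat\BB^\top X)\big\}.
\end{equation}

\subsection{Model adaptation under the null}

Let $B$ be a $p\times d$ orthonormal basis of $\mathrm{span}(\beta_0)$. All we need from the dimension reduction step is
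\begin{equation}\label{sdr}
\mathbb P(\hat q=d)\to1,\qquad \|\hat B-B\|=o_p(p^{-1/2}).
\end{equation}
When $p^3/n\to0$, this is weaker than the rate $O_p(\sqrt{p/n})$ in Theorem 3.1 of TZ, and it is easy to prove directly.

TZ use the cumulative slicing estimator of Zhu, Zhu and Feng (2010). Let $\bar X$ and $\hat S$ be the sample mean and covariance of $X$, and define
\[
\alpha(y)=P[XI(Y\le y)],\qquad \hat\alpha(y)=\hat S^{-1/2}P_n[(X-\bar X)I(Y\le y)].
\]
Put $\Lambda=P[\alpha(Y)\alpha(Y)^\top]$ and $\hat\Lambda=P_n[\hat\alpha(Y)\hat\alpha(Y)^\top]$, with decreasing eigenvalues $\lambda_j$ and $\hat\lambda_j$. Then $\hat B$ consists of the leading $\hat q$ eigenvectors of $\hat\Lambda$, where
\begin{equation}\label{ratio}
\hat q=\mathop{\rm arg\,min}_{1\le j<p}\frac{\hat\lambda_{j+1}^2+c_n}{\hat\lambda_j^2+c_n},\qquad c_n=\frac{\log n}{n}.
\end{equation}
The setting of Theorem 3.1 of TZ, with the moment condition (B3) below, gives the following under $H_0$.

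(S) We have $p>d$, $EX=0$, $\mathrm{Var}(X)=I_p$ and $E\|X\|^4\le Cp^2$. Moreover $\mathrm{span}(\Lambda)=\mathrm{span}(B)$ and $\lambda_d\ge1/C$.

\begin{theorem}\label{cse}
Suppose that (S) holds and $p^3/n\to0$. Then $\mathbb P(\hat q=d)\to1$, and $\|\hat BO-B\|=O_p(p/\sqrt n)$ for a random orthogonal $d\times d$ matrix $O$.
\end{theorem}

Eigenvectors are not unique, so any bound on $\|\hat B-B\|$, including that of TZ, presupposes matching bases. Accordingly we write $\hat B$ for $\hat BO$, and (\ref{sdr}) follows. For the spherically symmetric weights proposed in TZ, the statistic does not depend on $O$ at all.

\section{Limiting null distribution of the test statistic}

Let $\BB_0=(\beta_0,B)$, and abbreviate $g'=g'(\theta_0,X)$. For $t\in\R^{2d}$ define
\[
M(t)=P[g'\,w(t^\top\BB_0^\top X)],\qquad
\zeta(t)=\varepsilon\,[w(t^\top\BB_0^\top X)-M(t)^\top\Sigma^{-1}g'].
\]
Put $V_n(t)=\sqrt n\,P_n\zeta(t)$, and let $K_n(s,t)=P[\zeta(s)\zeta(t)]$ be its covariance function. We use three more conditions from TZ.

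(B1) For all $\beta,\vartheta$ and $i\le d$, $|(\partial g/\partial u_i)(\beta^\top x,\vartheta)|\le F_0(x)$, where $u_i$ is the $i$th argument of $g$. The matrices $E[F_0(X)XX^\top]$ and $E[\varepsilon^2F_0(X)XX^\top]$ have eigenvalues at most $C$.

(B2) The weight $\varphi$ is positive and even, and $\int_{\R^{2d}}(1+\|t\|^2)\varphi(t)\,dt<\infty$.

(B3) The eighth moments of $\varepsilon$ and of each coordinate of $X$ are at most $C$.

Condition (B2) is weaker than its counterpart in TZ, which asks for a sixth moment and a bound on $\int\|M\|^2\varphi$.

\begin{theorem}\label{main}
Suppose that $H_0$, (A1)--(A4) and (B1)--(B3) hold and that $p^3/n\to0$. Let $(\hat q,\hat B)$ be the estimator of Section 3.2 under (S), or any other estimator satisfying (\ref{sdr}). Let $K_n$ converge pointwise to $K$, and let $V_\infty$ be a measurable centred Gaussian process with covariance function $K$. Then
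\[
AICM_n\longrightarrow\int_{\R^{2d}}V_\infty(t)^2\varphi(t)\,dt\qquad\text{in distribution.}
\]
\end{theorem}

The convergence of $K_n$ is part of the statement in TZ, and measurability is what gives the limiting integral a meaning. We also check that a measurable version exists automatically when $\|\beta_0\|$ is bounded.

\section{Discussions}

Theorem~\ref{main} contains Theorem 4.1 of TZ, with $\hat\theta$ and $\hat B$ understood as in their proofs. It removes the logarithm from the growth condition and the sub-Gaussian clause from (A4), and it adds no assumption. The two lemmas below do not involve the particular form of the statistic, so they may be useful for other tests built on estimated indices. We have not treated the power and bootstrap theorems of TZ, and we do not claim that $p^3/n\to0$ is necessary.

\section{Appendix}

We use two standard inequalities. The first is symmetrization (van der Vaart and Wellner 1996, Lemma 2.3.1): for a finite class of integrable functions $h$ and independent random signs $\sigma_j$,
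\[
E\max_h|G_nh|^2\le4E\max_h\Big|n^{-1/2}\sum_j\sigma_jh(X_j,Y_j)\Big|^2 .
\]
The second is Fernique's comparison theorem (Ledoux and Talagrand 1991, Theorem 3.15), for the square function. If centred Gaussian vectors $(\Gamma_i)$ and $(\Gamma'_i)$ satisfy $E(\Gamma_i-\Gamma_j)^2\le E(\Gamma'_i-\Gamma'_j)^2$ for all $i,j$, then $E\max_{i,j}(\Gamma_i-\Gamma_j)^2\le E\max_{i,j}(\Gamma'_i-\Gamma'_j)^2$.

\begin{lemma}\label{max}
Let $f_\gamma$, $\|\gamma\|\le r$, be integrable real functions of $(X,Y)$. Suppose that $|f_\gamma-f_{\tilde\gamma}|\le\|L(\gamma-\tilde\gamma)\|$ for all $\gamma,\tilde\gamma$, for some matrix $L=L(X,Y)$. Then
\[
E\sup_{\|\gamma\|\le r}|G_n(f_\gamma-f_0)|^2\le8\pi r^2P\|L\|^2 .
\]
\end{lemma}

\noindent\textbf{Proof.} By continuity and monotone convergence, it suffices to treat a finite set of $\gamma$ containing $0$. Take independent standard normal variables $N_j$ and standard normal vectors $N'_j$, independent of the data, and put
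\[
\Gamma_\gamma=n^{-1/2}\sum_jN_jf_\gamma(X_j,Y_j),\qquad T=n^{-1/2}\sum_jL(X_j,Y_j)^\top N'_j .
\]
Write $N_j=\sigma_j|N_j|$ and recall that $E|N_j|=\sqrt{2/\pi}$. By symmetrization and Jensen's inequality, the left side is at most $2\pi E\max_\gamma(\Gamma_\gamma-\Gamma_0)^2$. Given the data, the increments of $\Gamma_\gamma$ have variance at most that of the increments of $T^\top\gamma$. Fernique's theorem therefore gives the bound $2\pi(2r)^2E\|T\|^2$, and $E\|T\|^2=P\|L\|^2$. \hfill$\Box$

\medskip
Define the $(d+l)\times m$ matrix $A=A(x)$ by $A\theta=(\beta^\top x/\|x\|_\infty,\vartheta)$, with $0/0=0$. Since $\|x\|^2\le p\|x\|_\infty^2$, we have $\|A\|^2\le m$.

\begin{lemma}\label{index}
Fix $x$, and let $h(\theta)$ be a smooth function of $(\beta^\top x,\vartheta)$. If all partial derivatives of $h$ of order $k$ are bounded by $F$ at a point $\theta$, then for every $v\in\R^m$,
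\[
\Big|\frac{d^k}{ds^k}h(\theta+sv)\big|_{s=0}\Big|\le(d+l)^{k/2}F\,\|Av\|^k .
\]
\end{lemma}

\noindent\textbf{Proof.} Choose $j$ with $|x_j|=\|x\|_\infty$, and let $e_j$ be the $j$th unit vector. Form $\tilde v$ from $v$ by replacing each of its $d$ blocks $b\in\R^p$ by $(b^\top x/x_j)e_j$. Then $h(\theta+sv)=h(\theta+s\tilde v)$, so the derivative is at most $F\|\tilde v\|_1^k$ in absolute value. Finally $\|\tilde v\|_1=\|Av\|_1\le\sqrt{d+l}\,\|Av\|$. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{lse}.} By (A1) and Lemma~\ref{index}, each $\psi_j$ satisfies the hypothesis of Lemma~\ref{max} on $U$ with $L=\sqrt{d+l}\,FA$, and $P\|L\|^2\le Cm$. Summing over $j$, we get for $r\le r_n$
\begin{equation}\label{osc}
E\sup_{\|\delta\|\le r}\|G_n[\psi(\theta_0+\delta)-\psi(\theta_0)]\|^2\le Cm^2r^2 .
\end{equation}
Taylor's formula and (A2)--(A3) give $\|P\psi(\theta_0+\delta)+\Sigma\delta\|\le C\sqrt m\,\|\delta\|^2$. Hence
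\begin{equation}\label{lin}
\sup_{\|\delta\|\le r}\|P_n\psi(\theta_0+\delta)-P_n\psi(\theta_0)+\Sigma\delta\|=O_p(mr/\sqrt n+\sqrt m\,r^2).
\end{equation}
Take $r=r_n\le n^{-1/4}$, and note that $E\|P_n\psi(\theta_0)\|^2\le Cm/n$. It follows that
\begin{equation}\label{crude}
\sup_{\|\delta\|\le r_n}\|P_n\psi(\theta_0+\delta)+\Sigma\delta\|=O_p(\sqrt{m/n})=o_p(r_n).
\end{equation}
So with probability tending to one, $\delta^\top P_n\psi(\theta_0+\delta)<0$ whenever $\|\delta\|=r_n$. The sum of squares has gradient $-2nP_n\psi$, so it then decreases inward from the boundary of $U$. Its minimizers over $U$ are thus interior, and are roots.

For any root in $U$, (\ref{crude}) gives $\|\hat\delta\|=O_p(\sqrt{m/n})$. Applying (\ref{lin}) with $r$ an arbitrarily large fixed multiple of $\sqrt{m/n}$ gives $\|\Sigma(\hat\delta-\xi)\|=O_p(m^{3/2}/n)$. \hfill$\Box$

\medskip
\noindent\textit{Remark.} The index structure was used only for (\ref{osc}). For an arbitrary model $g(\theta,x)$, assume also (A4) and $m^3/n\to0$, and shrink $U$ so that $r_n\le1/m$. Apply Lemma~\ref{max} to the coordinates of $\psi(\theta_0+\delta)-\dot\psi(\theta_0)\delta$ with $L=mrFI_m$, and use $E\|G_n\dot\psi(\theta_0)\|^2\le Cm^2$. This bounds the left side of (\ref{osc}) by $C(m^4r^4+m^2r^2)\le Cm^2r^2$. So (\ref{rep}) holds again, with $m$ in place of $p$.

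\medskip
\noindent\textbf{Proof of Theorem~\ref{cse}.} Put $\tilde\alpha(y)=P_n[XI(Y\le y)]$. Let $H$, $\tilde H$ and $\hat H$ be the $p\times n$ matrices whose $j$th columns are $n^{-1/2}$ times $\alpha(Y_j)$, $\tilde\alpha(Y_j)$ and $\hat\alpha(Y_j)$. Then
\[
\hat\Lambda=\hat H\hat H^\top,\qquad \hat H=\hat S^{-1/2}(\tilde H-\bar Xv^\top)\quad\text{for a vector $v$ with }\|v\|\le1 .
\]
Since $EXX^\top=I_p$, we have $\|\alpha(y)\|\le1$ and $\|H\|\le1$. Conditioning on $Y_j$ in the $j$th column gives $E\|\tilde H-H\|^2\le Cp/n$. Second moments also give $\|\bar X\|=O_p(\sqrt{p/n})$ and $\|\hat S-I_p\|=O_p(p/\sqrt n)$. Therefore $\|\hat H-H\|=O_p(p/\sqrt n)$. Together with $E\|HH^\top-\Lambda\|^2\le1/n$, this yields
\[
\|\hat\Lambda-\Lambda\|=O_p(p/\sqrt n).
\]
The columns of $H$ lie in $\mathrm{span}(\Lambda)$ almost surely, so $H$ has rank at most $d$ and $\hat\lambda_{d+1}\le\|\hat H-H\|^2$. Hence $\tau:=\hat\lambda_{d+1}^2+c_n=o_p(n^{-2/3})$. With probability tending to one, $\hat\lambda_1,\dots,\hat\lambda_d$ lie in a fixed compact subset of $(0,\infty)$. The ratio in (\ref{ratio}) is then bounded away from zero for $j<d$, is at most $C\tau$ for $j=d$, and is at least $c_n/\tau$ for $j>d$. As $\tau^2/c_n=o_p(1)$, we get $\mathbb P(\hat q=d)\to1$.

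By the Davis--Kahan theorem (Yu, Wang and Samworth 2015, Theorem 2), orthonormal bases of the leading $d$-dimensional eigenspaces of $\hat\Lambda$ and $\Lambda$ satisfy
\[
\|\hat BO-B\|\le2^{3/2}\|\hat\Lambda-\Lambda\|/(\lambda_d-\lambda_{d+1})
\]
for some orthogonal $O$. Here $\lambda_{d+1}=0$, and the claim follows. \hfill$\Box$

\medskip
\noindent\textbf{Proof of Theorem~\ref{main}.} By Theorem~\ref{cse}, (\ref{sdr}) holds in either case. We work on the event that $\hat q=d$ and $\hat\theta\in U$. Write $\psi=\psi(\theta_0)=\varepsilon g'$ and $\bar F=E(F|X)$, so that $P\bar F^2\le C$. Let $\|\cdot\|_\varphi$ and $\langle\cdot,\cdot\rangle$ be the norm and inner product of $L^2(\R^{2d},\varphi\,dt)$.

\medskip
\textit{Step 1. Moment bounds.} We have $E[\dot\psi(\theta_0)|X]=-g'g'^\top$. Thus $\Sigma=Pg'g'^\top$, and $(g'_j)^2\le\bar F$ for every $j$ by (A1). The Cauchy--Schwarz inequality and (A2) give
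\begin{equation}\label{cs}
\|P(g'h)\|\le C(Ph^2)^{1/2}\quad\text{for all real }h,\qquad\text{and so}\quad \sup_t\|M(t)\|\le C .
\end{equation}
Let $\kappa=\max_i\sup|\partial g/\partial u_i|$. It is free of $n$, and positive because $\Sigma$ is nonsingular. For $x\ne0$ the vector $\beta^\top x$ ranges over all of $\R^d$, so $F_0(x)\ge\kappa$. Hence (B1) shows that $\kappa<\infty$ and that $PXX^\top$ and $P\varepsilon^2XX^\top$ have bounded eigenvalues. Now $\psi$ consists of the $d$ blocks $\varepsilon(\partial g/\partial u_i)X$ and of $l$ further coordinates with bounded second moments. Consequently
\begin{equation}\label{eig}
\lambda_{\max}(PXX^\top)+\lambda_{\max}(P\psi\psi^\top)\le C,\qquad
\|\psi\|\le C|\varepsilon|(\|X\|+\bar F^{1/2}).
\end{equation}

\medskip
\textit{Step 2. The nonlinearity of $g$ is negligible.} Let $\rho(\delta)=g(\theta_0+\delta,X)-g(\theta_0,X)-\delta^\top g'$. We show that
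\begin{equation}\label{rho}
\sqrt n\,P_n|\rho(\hat\delta)|=O_p\big((p^3/n)^{1/4}\big).
\end{equation}
Fix $X=x$ and $\|\delta\|\le r_n$. Put $\Delta(s)=g(\theta_0+s\delta,x)-g(\theta_0,x)$ and $a=\Delta'(0)$. By (A4) and Lemma~\ref{index}, the third derivative of $[\varepsilon-\Delta(s)]^2$ is bounded by $CF\|A\delta\|^3$ on $[0,1]$. Its remainder after the quadratic Taylor polynomial at $0$ is
\[
\Delta(s)^2-s^2a^2-2\varepsilon[\Delta(s)-sa-s^2\Delta''(0)/2].
\]
The term in $\varepsilon$ has mean zero given $X=x$. So the continuous function $h(s)=\Delta(s)/s$, with $h(0)=a$, satisfies
\[
|h(s)^2-a^2|\le b^2:=C\bar F\|A\delta\|^3,\qquad0\le s\le1 .
\]
In particular $\big||h(s)|-|a|\big|\le b$. If $|a|>b$, then $h$ never vanishes and keeps the sign of $a$, so $|h(1)-a|\le b$. Otherwise $|h(1)-a|\le3b$. Since $\rho(\delta)=h(1)-a$, we have proved $|\rho(\delta)|\le C\bar F^{1/2}\|A\delta\|^{3/2}$. H\"older's inequality gives
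\begin{equation}\label{holder}
P_n|\rho(\hat\delta)|\le C(P_n\bar F^2)^{1/4}(P_n\|A\hat\delta\|^2)^{3/4}.
\end{equation}
Separate the first summand of $\xi$ from the others, which are centred and independent of $X_1$. By $\|A\|^2\le m$ and (\ref{eig}),
\[
E\|A(X_1)\xi\|^2\le\frac{Cm}{n^2}P\|\psi\|^2+\frac{Cm}{n}\lambda_{\max}(P\psi\psi^\top)\le\frac{Cm}{n}.
\]
By (\ref{rep}) it follows that $P_n\|A\hat\delta\|^2\le2P_n\|A\xi\|^2+2m\|\hat\delta-\xi\|^2=O_p(m/n)$. Inserting this in (\ref{holder}) proves (\ref{rho}).

\medskip
\textit{Step 3. We show that $\|\hat V_n-V_n\|_\varphi=o_p(1)$.} For $\gamma=(\delta,D)\in\R^m\times\R^{p\times2d}$, put
\[
w_D=w(t^\top(\BB_0+D)^\top X),\qquad f_\gamma=(\varepsilon-\delta^\top g')w_D ,
\]
suppressing $t$. Let $\hat D=\hat\BB-\BB_0$ and $\hat\gamma=(\hat\delta,\hat D)$. The residual equals $\varepsilon-\hat\delta^\top g'-\rho(\hat\delta)$. Moreover $Pf_\gamma=-\delta^\top P(g'w_D)$ and $V_n=G_nf_0-\sqrt n\,M^\top\xi$. Therefore
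\begin{equation}\label{dec}
\begin{split}
\hat V_n-V_n={}&G_n(f_{\hat\gamma}-f_0)-\sqrt n\,\hat\delta^\top P[g'(w_{\hat D}-w_0)]\\
&-\sqrt n\,M^\top(\hat\delta-\xi)-\sqrt n\,P_n[\rho(\hat\delta)w_{\hat D}].
\end{split}
\end{equation}
By (\ref{rep}) and (\ref{sdr}), there are constants $s_n=o(m^{-1/2})$ with $\mathbb P(\|\hat\gamma\|\le s_n)\to1$. For large $n$ and $\|\gamma\|\le s_n$ we have $|\delta^\top g'|\le\bar F^{1/2}$. On this ball Lemma~\ref{max} therefore applies with
\[
L\gamma=2\big(\delta^\top g',\ (|\varepsilon|+\bar F^{1/2})X^\top Dt\big)^\top ,
\]
and $P\|L\|^2\le Cm(1+\|t\|^2)$ by (B3). Integrating over $t$ and using (B2),
\[
E\int\sup_{\|\gamma\|\le s_n}|G_n(f_\gamma-f_0)|^2\varphi(t)\,dt\le Cms_n^2\to0 .
\]
This handles the first term of (\ref{dec}). By (\ref{cs}) and (\ref{eig}), the second is bounded by $C\sqrt n\,\|\hat\delta\|\,\|\hat D\|\,\|t\|=o_p(1)\|t\|$. The third is $o_p(1)$ uniformly in $t$ by (\ref{cs}) and (\ref{rep}), and so is the fourth by (\ref{rho}). Condition (B2) completes the step.

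\medskip
\textit{Step 4. We show that $\|V_n\|_\varphi^2\to\|V_\infty\|_\varphi^2$ in distribution.} By (\ref{cs}) and (\ref{eig}), $|K_n(s,t)|\le C$ and $\|\zeta\|_\varphi\le C(W_1+W_2)$, where
\[
W_1=|\varepsilon|\,\|X\|,\qquad W_2=|\varepsilon|(1+\bar F^{1/2}).
\]
H\"older's inequality and (B3) give $PW_1^4\le Cp^2$ and $PW_2^{8/3}\le C$. So the Lindeberg condition holds: for each $c>0$,
\[
P[(W_1+W_2)^2I(W_1+W_2>2c\sqrt n)]\le\frac{4PW_1^4}{c^2n}+\frac{4PW_2^{8/3}}{(c^2n)^{1/3}}\to0 .
\]
Let $(e_i)$ be an orthonormal basis of $L^2(\R^{2d},\varphi\,dt)$, and let $\Pi_N$ be the projection onto its first $N$ elements. Since $K_n\to K$ boundedly, Fubini's theorem and dominated convergence give
\[
E\langle V_n,e_i\rangle\langle V_n,e_j\rangle\to E\langle V_\infty,e_i\rangle\langle V_\infty,e_j\rangle,\qquad
E\|V_n\|_\varphi^2\to E\|V_\infty\|_\varphi^2<\infty .
\]
The variables $\langle V_\infty,e_i\rangle$ are jointly Gaussian, as they lie in the closed linear span of the $V_\infty(t)$. By the Lindeberg--Feller theorem, $\|\Pi_NV_n\|_\varphi^2\to\|\Pi_NV_\infty\|_\varphi^2$ in distribution for each $N$. Also
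\[
\lim_{n\to\infty}E\big(\|V_n\|_\varphi^2-\|\Pi_NV_n\|_\varphi^2\big)=E\|V_\infty-\Pi_NV_\infty\|_\varphi^2 ,
\]
which tends to zero as $N\to\infty$. The quantity in parentheses is nonnegative, so Markov's inequality gives the claim. Together with Step 3 and (\ref{stat}), this proves the theorem.

Finally, the bounds of Step 1 give $P[\zeta(s)-\zeta(t)]^2\le C\|\BB_0(s-t)\|^2$. If $\|\beta_0\|$ is bounded, a Gaussian process with covariance $K$ is therefore continuous in mean square, and so has a measurable version. \hfill$\Box$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Bartlett, P. L. and Mendelson, S. (2002). Rademacher and Gaussian complexities: risk bounds and structural results. \textit{J. Mach. Learn. Res.} 3, 463--482.
\item Bierens, H. J. (1982). Consistent model specification tests. \textit{J. Econometrics} 20, 105--134.
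\item Bierens, H. J. and Ploberger, W. (1997). Asymptotic theory of integrated conditional moment tests. \textit{Econometrica} 65, 1129--1151.
\item Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \textit{Ann. Inst. Fourier} 13, 203--210.
\item Guo, X., Wang, T. and Zhu, L. (2016). Model checking for parametric single-index models: a dimension reduction model-adaptive approach. \textit{J. R. Stat. Soc. B} 78, 1013--1035.
\item Hu, Y., Li, H. and Xia, X. (2026). Model checking for regressions based on weighted residual processes with diverging number of predictors. arXiv:2604.14649.
\item Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.
\item Kundu, S., Majumdar, S. and Mukherjee, K. (2000). Central limit theorems revisited. \textit{Statist. Probab. Lett.} 47, 265--275.
\item Ledoux, M. and Talagrand, M. (1991). \textit{Probability in Banach Spaces}. Springer.
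\item Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. In \textit{Algorithmic Learning Theory}, 3--17. Springer.
\item Portnoy, S. (1984). Asymptotic behavior of M-estimators of $p$ regression parameters when $p^2/n$ is large. I. Consistency. \textit{Ann. Statist.} 12, 1298--1309.
\item Tan, F., Guo, X. and Zhu, L. (2022). Weighted residual empirical processes, martingale transformations and model checking for regressions. arXiv:2201.12537.
\item Tan, F. and Zhu, L. (2019a). Adaptive-to-model checking for regressions with diverging number of predictors. \textit{Ann. Statist.} 47, 1960--1994.
\item Tan, F. and Zhu, L. (2019b). Integrated conditional moment test and beyond: when the number of covariates is divergent. arXiv:1905.08011, version of May 2019.
\item Tan, F. and Zhu, L. (2022). Integrated conditional moment test and beyond: when the number of covariates is divergent. \textit{Biometrika} 109, 103--122.
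\item van der Vaart, A. W. and Wellner, J. A. (1996). \textit{Weak Convergence and Empirical Processes}. Springer.
\item Yu, Y., Wang, T. and Samworth, R. J. (2015). A useful variant of the Davis--Kahan theorem for statisticians. \textit{Biometrika} 102, 315--323.
\item Zhu, L.-P., Zhu, L.-X. and Feng, Z.-H. (2010). Dimension reduction in regressions through cumulative slicing estimation. \textit{J. Amer. Statist. Assoc.} 105, 1455--1466.
\end{list}

\end{document}
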